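# The smoothness needed to identify a sparse ordinary differential equation network from one on/off experiment

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Identifiability; Lie brackets; neural ordinary differential equation; stimulus design; Whitney extension.

*MSC 2020:* Primary 62G05; secondary 34A55, 93B30.

*Abstract:* In this article, we ask whether one finite experiment with an on/off stimulus can determine the network of a sparse nonparametric ordinary differential equation. The answer depends sharply on the number $k$ of derivatives that competing models must have. There are integers $\nu_k=2,3,5,11,\ldots$ such that all networks of self-regulating nodes with at most $s$ parents per node are generically identifiable if and only if $s<\nu_k$. Below the threshold, one stimulus works for every network. Above it, there are open sets of systems for which a false network reproduces the trajectory exactly, whatever the stimulus. We show that about $\sqrt{2\log_2 s}$ derivatives are therefore necessary and sufficient. We also construct a finite pulse train under which penalized least squares is selection consistent below the threshold.

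## 1. INTRODUCTION

Networks of genes or brain regions are often inferred by fitting ordinary differential equations (ODEs) to a time course recorded while a stimulus is switched on and off. In the sparse neural ODE model of Liu, Li & Wang (2022), each derivative is an arbitrary Lipschitz function of a few states and of the stimulus. Those authors studied an algorithm for finding a population minimizer and its support, under a restricted Hessian condition. A prior question is whether any choice of stimulus makes the trajectory determine that support.

Most results on identification from one trajectory concern rigid model classes. Qiu et al. (2021) treated linear systems, and Casolo, Becker & Kilbertus (2025) treated sparse linear systems. Sussmann (1979) constructed universal inputs for analytic systems. Boullé et al. (2026) proved a zero-one law for finite analytic dictionaries. Other work uses richer data: Pan & Bölcskei (2026) considered sets of initial states, and Anantharaman et al. (2026) considered fully excited acyclic networks. For functions with $k$ continuous derivatives, Scholl et al. (2022) showed that a solution determines the equation only if its image is dense, which is impossible for a finite trajectory in two or more dimensions. Aliee, Theis & Kilbertus (2021) discussed this ill-posedness for neural ODEs and explored sparsity penalties.

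In this article, we show that one experiment can determine the network even though it cannot determine the equations, and we find exactly how much smoothness this requires. The main tool is a necessary and sufficient condition for a nondegenerate trajectory to be a $C^k$ graph over a given set of coordinates. We use it to obtain the worst-case threshold $k\sim\sqrt{2\log_2s}$, and the smaller threshold $\log_2\log_2s+O(1)$ for the most favourable networks. Neither depends on the number of nodes. We then pass to noisy data and finitely many switches.

Several ingredients are classical. Differentiating an identity along a controlled trajectory is standard in geometric control; see, e.g., Chitour, Jean & Trélat (2008). Our converse combines a reordering argument of Poincaré–Birkhoff–Witt type with the integration of Taylor fields along curves (Whitney, 1934). Kirillov, Kontsevich & Molev (1990) counted brackets of two generic vector fields on the line by length, whereas our problem requires a count by depth of nesting. The corresponding count in a free Lie algebra is an application of Lazard elimination, for which we claim no novelty.

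Section 2 defines the model. Section 3 describes the pulse train and the estimator. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. MODEL

We first define identifiability of the network. We then introduce the brackets that govern it.

### 2.1. The ODE System

A *stimulus* is a measurable function $u:[0,1]\to\{0,1\}$. The state $x(t)\in\mathbb R^p$ solves

$$\frac{dx(t)}{dt}=f(x(t),u(t)),\qquad x(0)=x_0, \tag{1}$$

where $x_0$ is fixed and known. We observe

$$y(t_l)=x(t_l)+\varepsilon_l,\qquad t_l=l/n,\quad l=1,\ldots,n, \tag{2}$$

with independent, identically distributed errors of mean zero and finite variance.

A *network* is a list $G=(S_1,\ldots,S_p)$ of parent sets. We assume that the true network is self-regulating, meaning that $i\in S_i$. Let $\mathcal F(G)$ be the space of smooth $f$, bounded together with all derivatives, such that $f_i$ depends on $x$ only through the subvector $x_{S_i}$. Its topology is uniform convergence of every derivative. A property is *generic* if it holds on an open dense subset. We write $C^{k,1}$ for functions whose derivatives up to order $k$ are bounded and Lipschitz. The norm is the largest of these bounds and Lipschitz constants. Throughout, $k\ge1$.

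**Definition 1.** A set $S$ *$C^k$-explains* node $i$ if there are functions $g(\cdot,0),g(\cdot,1)\in C^k(\mathbb R^S)$ such that $x_i'(t)=g(x_S(t),u(t))$ for almost every $t$. We define $C^{k,1}$-explanation in the same way. The network is *$(k,s)$-identifiable* if, for every $i$, each set of size at most $s$ that $C^k$-explains node $i$ contains $S_i$.

Replacing $f_i$ by an explanation changes neither the trajectory nor the law of the data. If the network is $(k,s)$-identifiable and $|S_i|\le s$, then $S_i$ is the unique smallest explanation of node $i$.

Lipschitz competitors are too flexible for this purpose. If $x_j'\ge c>0$, then time, and hence the whole state, is a Lipschitz function of $x_j$. That one node then explains all the others.

**Definition 2.** A stimulus is *everywhere switching* if it takes each value on a set of positive measure in every subinterval of $[0,1]$.

For each rational interval, this requirement is open and dense among stimuli in the $L^1$ metric. By Baire's theorem, everywhere-switching stimuli exist arbitrarily close to any given stimulus.

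### 2.2. Nested Brackets

Regard $X_a=f(\cdot,a)$, $a=0,1$, as first-order differential operators, with $[V,W]=VW-WV$. Define lists of bracket expressions by

$$\mathcal B_1=\{X_0,X_1\},\qquad \mathcal B_{k+1}=\mathcal B_k\cup\{[V,W]:V,W\in\mathcal B_k\},$$

and let $D_k(x)=\operatorname{span}\{V(x):V\in\mathcal B_k\}$. These spaces form the strong derived flag. Let $d_k$ be the dimension of the span of $\mathcal B_k$ in the free Lie algebra on two generators, so that $\dim D_k(x)\le d_k$.

For polynomials in $z_0,z_1,\ldots$, let a prime denote the derivation with $z_m'=z_{m+1}$, and put $\{P,Q\}=PQ'-P'Q$. Define

$$\mathcal P_1=\operatorname{span}(1,z_0),\qquad \mathcal P_{k+1}=\mathcal P_k+\operatorname{span}\big(\{P,Q\}:P,Q\in\mathcal P_k\big),\qquad \nu_k=\dim\mathcal P_k. \tag{3}$$

These polynomials are the coefficients of the brackets of $\partial$ and $\phi\,\partial$ on the line, with $z_m=\phi^{(m)}$.

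**Example 1.** The second level adds $z_1$. The third adds $z_2$ and $q=z_0z_2-z_1^2$. The fourth adds $z_3$, $\{z_0,z_2\}=\{1,q\}$, $\{z_1,z_2\}$, and $\{z_m,q\}$ for $m=0,1,2$. No two of these nonzero polynomials share both their degree and their sum of indices. Hence $(\nu_1,\nu_2,\nu_3,\nu_4)=(2,3,5,11)$.

## 3. ALGORITHM

We next construct a stimulus with finitely many switches. Let $R=2^{k-1}$, $0<\tau\le3^{-R-1}$, and $\tau_j=\tau^{2^{R-j}}$ for $j=0,\ldots,R$, so that $\tau_{j-1}=\tau_j^2$. Write $(a;\delta)$ for a pulse of value $a$ and duration $\delta$. Define blocks by concatenation:

$$\Pi_0=(0;\tau_0),\qquad \Pi_j=\Pi_{j-1}\,(0;\tau_j)\,\Pi_{j-1}\,(1;\tau_j)\,\Pi_{j-1}. \tag{4}$$

The block $\Pi_j$ lasts at most $2\cdot3^j\tau_j$. The stimulus $u_\tau$ begins with $\Pi_R$ and is zero afterwards. It is switched on $(3^R-1)/2$ times, regardless of $n$ and $p$.

Let $\mathcal G=\mathcal G(k,s,B)$ consist of the models $g$ in which each $g_i$ uses a selected set $S_i(g)$ of at most $s$ states, and each $g_i(\cdot,a)$ has $C^{k,1}$ norm at most $B$ on $x_0+[-B,B]^p$. The solution $x^g$ from $x_0$ stays in this cube. We use the criterion

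$$\mathcal L(g)=\ell(g)+n^{-1/3}|g|_0,\qquad \ell(g)=\frac1n\sum_{l=1}^n\|y(t_l)-x^g(t_l)\|_2^2,\qquad |g|_0=\sum_i|S_i(g)|.$$

**Algorithm 1.** Network recovery from one experiment.

1. Apply $u_\tau$ and record the data (2).
2. Find $\hat g\in\mathcal G$ such that
$$\mathcal L(\hat g)\le\inf_{g\in\mathcal G}\mathcal L(g)+o_p(n^{-1/3}). \tag{5}$$
3. Return $\hat G=(S_1(\hat g),\ldots,S_p(\hat g))$.

## 4. IDENTIFIABILITY AND CONVERGENCE ANALYSIS

We first determine when a set of nodes carries the whole state.

**Theorem 1.** *(a) Let $u$ be everywhere switching. If $h\in C^k(\mathbb R^p)$ vanishes on the trajectory, then so does $Vh$ for every $V\in\mathcal B_k$. In particular, if $x(t)=\Psi(x_S(t))$ for a $C^k$ map $\Psi$, then $v\mapsto v_S$ is injective on $D_k(x(t))$ for all $t$.*

*(b) Let $u$ be any stimulus. Suppose that $D_1,\ldots,D_k$ have constant dimensions near the trajectory, that $\dim D_1=2$, and that $t\mapsto x_S(t)$ is injective. If $v\mapsto v_S$ is injective on $D_k(x(t))$ for all $t$, then $x(t)=\Psi(x_S(t))$ for a $C^{k,1}$ map $\Psi$. Hence $S$ $C^{k,1}$-explains every node.*

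Although the trajectory is a curve, a $C^k$ model must therefore treat it as having dimension $\dim D_k$. The two parts leave no gap in smoothness: the constraints forced by $C^k$ are the only ones up to and including $C^{k,1}$.

Part (a) suggests a rank condition.

**Definition 3.** Let $M_{i,S}$ be the matrix with one row for each $V\in\mathcal B_k$, whose entries are $(Vx_j)(x_0)$, $j\in S$, followed by $(Vf_i(\cdot,0))(x_0)$. We call $f$ *$(k,s)$-regular* if $M_{i,S}$ has full column rank whenever $|S|\le s$ and $S_i\not\subseteq S$.

The next theorem is our main result. A *hub network* has $S_j=\{j\}$ for all $j\ge2$, with $S_1$ unrestricted.

**Theorem 2.** *(a) If $f$ is $(k,s)$-regular, then the network is $(k,s)$-identifiable under every everywhere-switching stimulus. If $s<\nu_k$, then for every $p$ and every network $G$, a generic $f\in\mathcal F(G)$ is $(k,s)$-regular.*

*(b) Let $G$ be a hub network and let $J\subseteq\{2,\ldots,p\}$ have $\nu_k$ elements. There is a nonempty open set of $f\in\mathcal F(G)$ such that, under every stimulus, $J$ $C^{k,1}$-explains each node $j\ge2$, and $J\cup\{1\}$ $C^{k,1}$-explains node 1. For each such $f$, the norms of the explanations are bounded independently of the stimulus.*

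*(c) If instead $|J|=\nu_k+1$, then for each fixed stimulus these explanations exist for generic $f\in\mathcal F(G)$.*

We make two remarks. First, taking a node $j\ge2$ outside $J$ in (b) shows that the condition $s<\nu_k$ in (a) is exact. Second, suppose that $|S_1|\ge\nu_k+2$ and that $J$ is disjoint from $S_1$. Then (b) gives an explanation of the hub that is strictly sparser than the truth and uses none of its other true parents. By (c), this failure becomes generic once $|S_1|\ge\nu_k+3$.

The next theorem converts the threshold into a number of derivatives.

**Theorem 3.** *Let $L=\lceil\log_2k\rceil$. For $k\ge L+4$,*

$$\frac{(k-L-3)(k-L-4)}2\le\log_2\nu_k\le\frac{k(k+1)}2.$$

*Consequently, the least $k$ for which some stimulus makes every network with at most $s$ parents per node generically $(k,s)$-identifiable is*

$$\min\{k:\nu_k>s\}=\sqrt{2\log_2s}+O(\log\log s).$$

Coupling between the nodes can reduce this requirement, but only to a limited extent.

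**Theorem 4.** *(a) Suppose that $s<d_k$ and that some $s+1$ nodes are parents of every node. Then a generic $f\in\mathcal F(G)$ is $(k,s)$-regular.*

*(b) For any network with $p\ge2$ and generic $f$, there are $T>0$ and a set of at most $d_k$ nodes that $C^{k,1}$-explains every node on $[0,T]$, under every stimulus.*

*Moreover, $\min\{k:d_k>s\}=\log_2\log_2s+O(1)$.*

Finally, we turn to the noisy observations, with $p$ fixed.

**Theorem 5.** *(a) Let $f\in\mathcal F(G)$ be $(k,s)$-regular and belong to $\mathcal G$ with selected sets $S_i$. There is $\tau_*>0$ such that, under $u_\tau$ with $\tau\le\tau_*$, every $g\in\mathcal G$ that omits an edge of $G$ satisfies*

$$\sup_t\|x^g(t)-x(t)\|_2>\tau^{2^{R+1}}. \tag{6}$$

*If $\tau\le\tau_*$ is fixed, or tends to zero with $n^{1/9}\tau^{2^{R+1}}\to\infty$, then $P(\hat G=G)\to1$.*

*(b) Let $f$ be as in Theorem 2(b), with $\nu_k+2\le|S_1|\le s$, and let $B$ be sufficiently large. For every deterministic sequence of stimuli, any estimator satisfying (5) has $P(\hat G=G)\to0$.*

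For example, four pulses suffice for $s\le2$, and forty suffice for $s\le4$.

The proof of (a) only uses $\mathcal L(\hat g)\le\mathcal L(f)+o_p(n^{-1/3})$. It therefore covers minimization over any subfamily of $\mathcal G$ that contains a model with the true selected sets and uniform error $o(n^{-1/6})$. When the norm of $f$ is less than $B$, sufficiently wide tanh networks, one for each $g_i(\cdot,a)$, provide such a model. Indeed, they approximate smooth functions together with their derivatives on compact sets (Hornik, 1991).

## 5. DISCUSSION

We have determined how much smoothness is needed to recover a sparse nonparametric network from one on/off experiment. Lipschitz continuity is insufficient, while a very slowly growing number of derivatives suffices. For sparse neural ODEs, this gives a reason to use smooth activations, to control higher derivatives, and to switch the stimulus on several time scales.

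Theorem 5 concerns approximate global minimizers. Its margin (6) is very small, and we do not claim that the pulse train is efficient at practical sample sizes. Optimal designs and rates remain open, as do the thresholds for particular networks between the extremes of Theorems 2 and 4.

## APPENDIX A

The theorems rest on four lemmas, which are proved afterwards.

1. Lemma A1 constructs the false explanations.
2. Lemma A2 reduces generic regularity to the existence of examples.
3. Lemma A3 describes the brackets of uncoupled nodes.
4. Lemma A4 constructs systems with as many independent brackets as possible.

We also use an elementary bound. For $t<t'$,

$$x_S(t')-x_S(t)=\alpha X_0(x(t))_S+\beta X_1(x(t))_S+O(|t'-t|^2),$$

where $\alpha,\beta\ge0$ and $\alpha+\beta=t'-t$. If $(X_0)_S$ and $(X_1)_S$ are independent on a compact set containing the trajectory, there are thus $c,\rho>0$ such that

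$$\|x_S(t')-x_S(t)\|_2\ge c|t'-t|\quad\text{for }|t'-t|\le\rho. \tag{A1}$$

The constants are uniform over such trajectories and over small perturbations of $f$.

*Proof of Theorem 1.* (a) Let $h\in C^1$ vanish on the trajectory. Differentiation gives $(X_{u(t)}h)(x(t))=0$ almost everywhere. Each $X_ah$ therefore vanishes at a dense set of times, and hence at all times.

Suppose the assertion holds for $m$. Let $h\in C^{m+1}$ vanish on the trajectory, and let $V,W\in\mathcal B_m$. Then $Vh$ and $Wh$ are $C^m$ functions that vanish on the trajectory. Applying the assertion to them shows that $[V,W]h$ vanishes there too. This completes the induction. Taking $h=x_j-\Psi_j(x_S)$ gives $v=\Psi'(x_S(t))v_S$ for $v\in D_k(x(t))$, which proves injectivity.

(b) Injectivity of $x_S$, compactness and (A1) give $\|x_S(t')-x_S(t)\|_2\ge c'|t'-t|$ on $[0,1]$. Near any point of the trajectory, choose brackets forming nested bases of $D_1,\ldots,D_k$. Add coordinate fields so that the $S$-components form a basis of $\mathbb R^S$. Lemma A1 then gives a finite cover of $[0,1]$ by relatively open intervals $I_l$, and $C^{k,1}$ maps with $x=\Psi_l(x_S)$ on $I_l$. The open sets $\mathbb R^S\setminus x_S([0,1]\setminus I_l)$ cover the projected curve. A subordinate smooth partition of unity combines the $\Psi_l$ into $\Psi$. Finally, $f_i(\Psi(\cdot),a)$ explains node $i$. ■

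*Proof of Theorem 2.* (a) If $g$ explains node $i$ through $S$, then $h(x)=f_i(x,0)-g(x_S,0)$ vanishes at a dense set of times, and so on the whole trajectory. By Theorem 1(a),

$$M_{i,S}\begin{pmatrix}-\nabla g(x_{0,S},0)\\1\end{pmatrix}=\big((Vh)(x_0)\big)_{V\in\mathcal B_k} \tag{A2}$$

is zero. For regular $f$ and $|S|\le s$, this forces $S_i\subseteq S$.

For genericity, take $f_j(x,0)=1$ and $f_j(x,1)=\phi_j(x_j)$, which is allowed because $j\in S_j$. The vector $((Vx_j)(x_0))_V$ evaluates a spanning family of $\mathcal P_k$ at the derivatives of $\phi_j$. These derivatives can be chosen freely, and evaluations span the dual of $\mathcal P_k$. Any $s+1\le\nu_k$ of the vectors can thus be made independent, and Lemma A2 applies.

(b) The nodes $Z=\{2,\ldots,p\}$ form an uncoupled subsystem. It suffices to obtain $x_Z=\Psi(x_J)$ and substitute this into $f$. Use the notation of Lemma A3. Choose $f$ so that, at $x_0$, the vectors $v(e_j)$, $j\in J$, form a basis and $f_j(\cdot,a)>0$ for $j\in J$ and $a=0,1$. This is possible because independent polynomials remain independent on any open set.

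Both properties persist near a small closed cube $K$ centred at $x_0$. Multiplying $f$ by a positive constant preserves them, since each bracket is multiplied by a power of that constant. We may therefore assume that $\sup\|f\|_2$ is less than the half-width of $K$. All these conditions are open. Under them, every trajectory stays in $K$ and has $x_j'\ge c>0$ for $j\in J$. Lemma A1, applied to the subsystem, gives $\Psi$ with a bound independent of $u$.

(c) Put $r=\nu_k$. By Lemma A3 and Theorem 1(b), it suffices that

- (i) the vectors $v(e_j)$, $j\in J$, span $\mathbb R^r$ at every point of the trajectory;
- (ii) the map $t\mapsto x_J(t)$ is injective.

Together these conditions are open in $f$, by continuous dependence, (A1) and compactness.

To prove density, add to each $f_j(\cdot,a)$, $j\in J$, a polynomial of degree less than $k$, multiplied by a nonnegative cutoff that equals one near the range of $x_j$. Let $\theta$ collect the coefficients. We also vary the initial state $\zeta$ of the nodes in $J$. We show that (i) and (ii) hold for almost every $(\zeta,\theta)$ near $(x_{0,J},0)$. This suffices, since a small change of $\zeta$ amounts to a small translation of the $f_j$.

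Suppose that $r+1$ vectors $v(e_j)$ fail to span $\mathbb R^r$. Then at least two of them lie in the span of their predecessors, which is a proper subspace. The preimage under $v$ of a proper subspace is a proper algebraic set. Counting dimensions successively in the $e_j$ shows that the failures form a semialgebraic set of codimension at least two. Where the cutoffs equal one, the map $(x_J,\theta)\mapsto(x_J,(e_j)_{j\in J})$ is a diffeomorphism. Hence the set $N$ of failing pairs $(x_J,\theta)$ also has codimension at least two.

Let $\Phi(t,x_J,\theta)=(\zeta,\theta)$, where $\zeta$ is the initial state of the solution passing through $x_J$ at time $t$. This map is locally Lipschitz. Therefore $\Phi([0,1]\times N)$ is a null set, which proves the claim for (i).

For (ii), choose linear coordinates for $\theta$ in which $c_j$ adds the same constant to $f_j(\cdot,0)$ and $f_j(\cdot,1)$. Fix $t<t'$, the value $x_j(t)$, and the other coordinates. The scalar variational equation gives $\partial x_j(t')/\partial c_j>0$. On the set where $x_J(t')=x_J(t)$, the $c_j$ are therefore locally Lipschitz functions of $t$, $t'$, $x_J(t)$ and the remaining coordinates. This set has Hausdorff dimension at most $\dim(\zeta,\theta)+2-|J|$. Since $|J|\ge3$, its image under $\Phi$ is null. ■

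*Proof of Theorem 3.* We claim that every monomial occurring in $\mathcal P_k$ has at most $2^{k-m}-1$ factors of index at least $m$, for $0\le m\le k$. This holds for $k=1$. A bracket multiplies two monomials and raises one index by one. The new count is at most $2(2^{k-m}-1)+1=2^{k+1-m}-1$, and no index exceeds $k$. The claim follows by induction. Hence $\nu_k\le\prod_{m=0}^{k-1}2^{k-m}$.

For the lower bound, take $\lambda_1>\cdots>\lambda_k>0$, linearly independent over $\mathbb Q$. Substitute $z_m=\phi^{(m)}$, where $\phi(t)=\sum_je^{\lambda_jt}$. Let $E_m$ be the set of largest exponents of the nonzero exponential sums obtained from $\mathcal P_m$. These sets increase with $m$, and $|E_m|\le\nu_m$. They have two further properties.

- We have $\lambda_m\in E_m$ for $m\le k$, by considering $\prod_{j<m}(\partial-\lambda_j)\phi$.
- If $\alpha\ne\beta$ belong to $E_m$, then $\alpha+\beta\in E_{m+1}$, because $\{e^{\alpha t},e^{\beta t}\}=(\beta-\alpha)e^{(\alpha+\beta)t}$.

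To remove the restriction $\alpha\ne\beta$, put $A_m=\{\alpha:\alpha-\lambda_1,\alpha,\alpha+\lambda_1\in E_m\}$. Let $\alpha,\beta\in A_m$ and $\epsilon\in\{-1,0,1\}$. There are at least two ordered pairs in $\{-1,0,1\}^2$ with $\epsilon_1+\epsilon_2=\epsilon$. At most one has $\alpha+\epsilon_1\lambda_1=\beta+\epsilon_2\lambda_1$. Thus

$$A_m+A_m\subseteq A_{m+1}. \tag{A3}$$

For $j\ge2$, adding $\lambda_1$ twice to $\lambda_j$ shows that $\mu_j=\lambda_j+\lambda_1\in A_{j+2}$. Let $N=k-L-2$. By (A3), $n_j\mu_j\in A_{N+2}$ whenever $2\le j\le N$ and $1\le n_j\le2^{N-j}$. Another $L$ applications give $\sum_{j=2}^Nn_j\mu_j\in A_k$. These sums are distinct, and there are $2^{(N-1)(N-2)/2}$ of them. This proves the lower bound. The last assertion follows from the two bounds and Theorem 2. ■

*Proof of Theorem 4.* (a) Let $\mathcal C$ be the set of $r=s+1$ common parents. Take fields $Y_0,Y_1$ on $\mathbb R^{\mathcal C}$ from Lemma A4, centred at $x_{0,\mathcal C}$. Choose a $p\times r$ matrix $A$ whose $\mathcal C$-block is the identity and in which any $r$ rows are independent. Such a matrix is obtained by multiplying a Vandermonde matrix by the inverse of that block. Set $X_a(x)=AY_a(x_{\mathcal C})$. Each bracket of the $X_a$ is $A$ times the corresponding bracket of the $Y_a$, so Lemma A2 applies.

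(b) By the argument with minors in Lemma A2, a generic $f$ maximizes $\dim D_m(x_0)$ over $\mathcal F(G)$ for every $m\le k$. Since $\mathcal F(G)$ is invariant under translations, no other point has a larger dimension. The dimensions are therefore constant near $x_0$, and $\dim D_1=2$. Choose $S$ so that $v\mapsto v_S$ maps $D_k(x_0)$ bijectively onto $\mathbb R^S$. Then $|S|\le d_k$, and (A1) and Lemma A1 apply on a short interval.

The growth statement follows from Lemma A4. ■

*Proof of Theorem 5.* We first prove (6). Constants denoted by $C$ depend only on $f,k,p,B$. Suppose that $\sup_t\|x^g-x\|_2\le\tau_0^2=\tau^{2^{R+1}}$, and put $h=f_i(\cdot,0)-g_i(\cdot,0)$. Call a function $\phi$ *$j$-small* if $|\phi(x(t))|\le C\tau_j$ throughout every copy of $\Pi_j$ in the construction (4), including its endpoints. All functions below are derivatives of $h$ along brackets, so their indicated norms are bounded by $C$.

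On a copy $[t,t']$ of $\Pi_0$,

$$\int_t^{t'}h(x)=\big[x_i-x_i^g\big]_t^{t'}+\int_t^{t'}\{g_i(x^g,0)-g_i(x,0)\}=O(\tau_0^2).$$

Since $h$ is Lipschitz, it is $0$-small. A Lipschitz function that is $j$-small is also $(j+1)$-small, because $\Pi_{j+1}$ has duration $O(\tau_{j+1})$.

Now let $\phi\in C^{1,1}$ be $j$-small. In each copy of $\Pi_{j+1}$, the pulse $(a;\tau_{j+1})$ has both endpoints in copies of $\Pi_j$. The mean of $X_a\phi$ over this pulse is thus $O(\tau_j/\tau_{j+1})=O(\tau_{j+1})$. Since $X_a\phi$ is Lipschitz, it is $(j+1)$-small.

It follows by induction on $m$ that, if $\phi\in C^{m,1}$ is $j$-small and $j+2^{m-1}\le R$, then $V\phi$ is $(j+2^{m-1})$-small for all $V\in\mathcal B_m$. Indeed, one applies the preceding case twice to each term of $VW\phi-WV\phi$. Taking $m=k$ and $j=0$ gives $|(Vh)(x_0)|\le C\tau$.

If $S_i\not\subseteq S_i(g)$, identity (A2) bounds the least singular value of $M_{i,S_i(g)}$ by $C\tau$. There are finitely many such matrices, and all have full column rank. This is impossible for small $\tau$, which proves (6).

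Next, let $\Delta_g=x^g-x$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. These curves start at zero and are uniformly Lipschitz. Summation by parts and Kolmogorov's maximal inequality give, for any stimulus,

$$\sup_{g\in\mathcal G}\big|\ell(g)-\ell(f)-\|\Delta_g\|_n^2\big|\le\frac Cn\max_{m\le n}\Big\|\sum_{l\le m}\varepsilon_l\Big\|_2=O_p(n^{-1/2}).$$

For any $g^*\in\mathcal G$ with trajectory $x$, (5) therefore implies

$$\|\Delta_{\hat g}\|_n^2+n^{-1/3}\big(|\hat g|_0-|g^*|_0\big)\le o_p(n^{-1/3}). \tag{A4}$$

In (a), take $g^*=f$. Then $|\hat g|_0\le|f|_0$ with probability tending to one, and $\|\Delta_{\hat g}\|_n^2=O_p(n^{-1/3})$. A Lipschitz curve whose norm has maximum $\eta$ has norm at least $\eta/2$ on an interval of length $\eta/C$. Hence

$$\sup_t\|\Delta_{\hat g}(t)\|_2\le C\big(\|\Delta_{\hat g}\|_n^{2/3}+n^{-1}\big)=O_p(n^{-1/9}).$$

By (6), with probability tending to one no true edge is omitted. The edge count then gives $\hat G=G$.

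In (b), obtain $g^*$ by replacing $f_1$ with the explanation from Theorem 2(b). For large $B$, it belongs to $\mathcal G$ under every stimulus. By (A4), $|\hat g|_0\le|g^*|_0<|f|_0$ with probability tending to one. ■

We use the following two classical results.

**Proposition A1** (Whitney extension; Stein, 1970, Chapter VI, Theorem 4). *Let $F_\alpha$, $|\alpha|\le k$, be functions on a closed subset of $\mathbb R^d$. Suppose that $|F_\alpha|\le M$ and*

$$\Big|F_\alpha(z')-\sum_{|\beta|\le k-|\alpha|}F_{\alpha+\beta}(z)\frac{(z'-z)^\beta}{\beta!}\Big|\le M\|z'-z\|_2^{k+1-|\alpha|}.$$

*Then $F_0$ has an extension in $C^{k,1}(\mathbb R^d)$ of norm at most $C(k,d)M$.*

**Proposition A2** (Lazard elimination; Reutenauer, 1993, Chapter 0). *Let $\mathcal A$ freely generate a Lie algebra, and let $b\in\mathcal A$. As a vector space, this algebra is the direct sum of $\mathbb Rb$ and a subalgebra freely generated by*

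$$\mathcal A'=\{(\operatorname{ad}b)^qc:c\in\mathcal A\setminus\{b\},\ q\ge0\}.$$

**Lemma A1.** *Let $V_1,\ldots,V_d$ be smooth fields on an open set $U$ whose $S$-components form a basis of $\mathbb R^S$ at every point. Let $1\le m_1\le\cdots\le m_d\le k+1$. Suppose that $V_j\in\mathcal B_{m_j}$ when $m_j\le k$, and that $\{V_j:m_j\le m\}$ spans $D_m$ on $U$ for every $m\le k$.*

*Let $K\subset U$ be compact and $c>0$. Every trajectory segment in $K$ with $\|x_S(t')-x_S(t)\|_2\ge c|t'-t|$ satisfies $x=\Psi(x_S)$ for a $C^{k,1}$ map $\Psi$, whose norm is bounded independently of the segment and the stimulus.*

*Proof of Lemma A1.* Fix a coordinate function $\phi$. We first construct smooth functions $F_\alpha$ on $U$, indexed by $\alpha\in\mathbb N^S$ with $|\alpha|\le k$, such that

$$F_0=\phi,\qquad X_aF_\alpha=\sum_{j\in S}(X_ax_j)F_{\alpha+1_j}\quad(|\alpha|<k,\ a=0,1). \tag{A5}$$

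Here $1_j$ is the $j$th unit multi-index.

Let $\mathcal M_q$ be the $C^\infty(U)$-module of polynomials of degree at most $q$ in auxiliary variables $\xi\in\mathbb R^S$. For a vector field $V$, define

$$\nabla_VP=VP+(\xi\cdot V_S)P=e^{-\xi\cdot x_S}V\big(e^{\xi\cdot x_S}P\big).$$

The last expression shows that $[\nabla_V,\nabla_W]=\nabla_{[V,W]}$. Abbreviate $\nabla_{V_j}$ to $\nabla_j$. For a nondecreasing sequence $I=(i_1,\ldots,i_q)$, put $P_I=\nabla_{i_1}\cdots\nabla_{i_q}1$. Its part of highest degree is $\prod_l\xi\cdot(V_{i_l})_S$. The $P_I$ of length at most $q$ therefore form a basis of $\mathcal M_q$.

Define a $C^\infty(U)$-linear map $\Lambda:\mathcal M_k\to C^\infty(U)$ by

$$\Lambda(1)=\phi,\qquad \Lambda(P_I)=V_{i_1}\cdots V_{i_q}\phi.$$

We claim that

$$\Lambda(\nabla_jP)=V_j\Lambda(P)\quad\text{whenever }P\in\mathcal M_q\text{ and }m_j+q\le k. \tag{A6}$$

By the product rule, $\Lambda(\nabla_VP)-V\Lambda(P)$ is $C^\infty(U)$-linear in both $V$ and $P$. We use induction on $q$ and, for fixed $q$, on $j$. It suffices to take $P=P_I$ with $I$ of length $q$. If $q=0$ or $j\le i_1$, then (A6) is the definition of $\Lambda$.

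Otherwise write $i=i_1<j$ and $P=\nabla_i\tilde P$, where $\tilde P=P_{(i_2,\ldots,i_q)}$. Then

$$\nabla_jP=\nabla_i\nabla_j\tilde P+\nabla_{[V_j,V_i]}\tilde P.$$

The cases $(q,i)$ and $(q-1,j)$ give $\Lambda(\nabla_i\nabla_j\tilde P)=V_iV_j\Lambda(\tilde P)$. Since $m_i\le m_j$, the field $[V_j,V_i]$ belongs to $\mathcal B_{m_j+1}$, where $m_j+1\le k$. It is therefore a smooth combination of the $V_l$ with $m_l\le m_j+1$. Each of these satisfies $m_l+q-1\le k$, so the induction hypothesis also gives $\Lambda(\nabla_{[V_j,V_i]}\tilde P)=[V_j,V_i]\Lambda(\tilde P)$. Adding the two terms yields

$$\Lambda(\nabla_jP)=V_jV_i\Lambda(\tilde P)=V_j\Lambda(P).$$

This proves (A6). Each $X_a$ is a smooth combination of the $V_j$ with $m_j=1$. Hence $F_\alpha=\Lambda(\xi^\alpha)$ satisfies (A5).

Now write $z(t)=x_S(t)$. Fix $t'$ and put

$$T_\alpha(t)=\sum_{|\beta|\le k-|\alpha|}F_{\alpha+\beta}(x(t))\frac{(z(t')-z(t))^\beta}{\beta!}.$$

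By (A5), the derivative telescopes. For almost every $t$,

$$T_\alpha'(t)=\sum_{|\beta|=k-|\alpha|}\big(X_{u(t)}F_{\alpha+\beta}\big)(x(t))\frac{(z(t')-z(t))^\beta}{\beta!}.$$

Integration gives

$$|F_\alpha(x(t'))-T_\alpha(t)|\le C|t'-t|^{k+1-|\alpha|}\le C'\|z(t')-z(t)\|_2^{k+1-|\alpha|}.$$

The constants depend only on $c$ and on bounds for fixed smooth functions on $K$. Proposition A1 extends the function $z(t)\mapsto\phi(x(t))$ to $\mathbb R^S$. Doing this for each coordinate gives $\Psi$. ■

**Lemma A2.** *Suppose that, for every $J$ with $|J|\le s+1$, some $f\in\mathcal F(G)$ has $X_0$ constant near $x_0$ and has independent vectors $((Vx_j)(x_0))_{V\in\mathcal B_k}$, $j\in J$. Then a generic element of $\mathcal F(G)$ is $(k,s)$-regular.*

*Proof of Lemma A2.* Fix $i$, a set $S$ with $|S|\le s$, and $j\in S_i\setminus S$. Take the example for $J=S\cup\{j\}$. Add to $f_i(\cdot,0)$ a function of $x_j$ that equals $\epsilon(x_j-x_{0,j})$ near $x_{0,j}$. For small $\epsilon\ne0$, the vectors indexed by $J$ remain independent. The last column of $M_{i,S}$ is now exactly $\epsilon$ times the vector indexed by $j$. Thus some maximal minor is nonzero for the resulting system $f^*$.

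For any $f\in\mathcal F(G)$, this minor is a nonzero polynomial in $t$ along the line $f+t(f^*-f)$. Its nonvanishing is therefore dense as well as open. Intersecting over the finitely many pairs $(i,S)$ proves the lemma. ■

**Lemma A3.** *Consider uncoupled systems, in which $f_j$ depends only on $x_j$ and $u$. Let $e_j\in\mathbb R^{2k}$ list the derivatives of order less than $k$ of $f_j(\cdot,0)$ and $f_j(\cdot,1)$ at $x_j$. There are brackets $V_1,\ldots,V_{\nu_k}$ such that, for each $m\le k$, the first $\nu_m$ belong to $\mathcal B_m$ and span $D_m$ in every such system. Moreover,*

$$(V_1x_j,\ldots,V_{\nu_k}x_j)=v(e_j)$$

*for a polynomial map $v$, not depending on $j$, with linearly independent components.*

*Proof of Lemma A3.* Brackets are computed coordinatewise, so $Vx_j=Q_V(e_j)$ for a polynomial $Q_V$. Setting $f_j(\cdot,0)=1$ maps $\operatorname{span}\{Q_V:V\in\mathcal B_m\}$ onto $\mathcal P_m$. This map is injective. Indeed, a linear relation among brackets that holds for all pairs $(\partial,\phi\,\partial)$ holds wherever $f_j(x_j,0)\ne0$, by a change of coordinate. It then holds for all $e_j$ by continuity. Choosing nested bases of these spans gives the result. ■

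**Lemma A4.** *For $1\le r\le d_k$, there are smooth compactly supported fields $Y_0,Y_1$ on $\mathbb R^r$, with $Y_0$ constant near $0$, for which $D_k(0)=\mathbb R^r$. Also, $2^{2^{k-4}}\le d_k\le2^{2^{k-1}}$ for $k\ge4$.*

*Proof of Lemma A4.* Give the two free generators level one. Apply Proposition A2 repeatedly, starting with $b_1=X_0$ and always removing an element of least level. Assign to $(\operatorname{ad}b)^qc$ the level of $c$ plus $q$. This produces independent elements $b_1,b_2,\ldots$, with finitely many of each level. Those of level at most $m$ belong to $\mathcal B_m$.

To see that they span $\mathcal B_m$, set $L_0(\mathcal A)=0$. Let $L_m(\mathcal A)$ be spanned by $[L_{m-1}(\mathcal A),L_{m-1}(\mathcal A)]$ and the elements of $\mathcal A$ of level at most $m$. Induction and the Jacobi identity give $[b,L_m(\mathcal A')]\subseteq L_{m+1}(\mathcal A')$. A second induction gives $L_m(\mathcal A)\subseteq\mathbb Rb+L_m(\mathcal A')$. Once all elements of level at most $m$ have been removed, the last space is zero. Thus exactly $d_m$ of the $b_j$ have level at most $m$.

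After $r$ removals, we have a graded subalgebra $\mathfrak k$ complementary to $b_1,\ldots,b_r$. It contains the ideal of all sufficiently long brackets. Take the quotient by this ideal and form the corresponding simply connected nilpotent group. The connected subgroup associated with $\mathfrak k$ is closed. The free generators act as vector fields on the resulting $r$-dimensional homogeneous space, and $b_1,\ldots,b_r$ give a basis at its base point. A chart that straightens $b_1$, followed by a cutoff, gives $Y_0$ and $Y_1$.

The upper bound follows from $d_1=2$ and $d_{k+1}\le d_k+\binom{d_k}2\le d_k^2$. For the lower bound, put $a_k=d_k-d_{k-1}$. Each pair of elements of level $k$ creates a generator of level $k+1$ when the first of them is removed. Hence $a_{k+1}\ge\binom{a_k}2\ge a_k^2/3$ whenever $a_k\ge3$. Since $d_3\le5$ by antisymmetry and $d_4\ge\nu_4=11$, we have $a_4\ge6$. Therefore $a_k\ge3\cdot2^{2^{k-4}}$. ■
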